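# Block matrix-sequences with shifted Toeplitz and GLT blocks: existence, symbols, and remainders of the spectral and singular value distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrices with a fixed number of rectangular blocks, each a shifted submatrix of a multilevel block generalized locally Toeplitz (GLT) matrix. We assume that the rescaled index sets and shifts converge. For the singular values, and for the eigenvalues in the Hermitian case, we find a necessary and sufficient condition on the shifts for a distribution to exist for every choice of the blocks. Under this condition we compute the distribution, and we determine exactly when, and with which order, it is given by a matrix symbol linear in the generating functions. For unshifted unilevel Toeplitz blocks we also prove a remainder bound for Lipschitz test functions, uniform in the block sizes and of optimal order for a fixed number of blocks. A second asymptotic term follows under additional smoothness and separation assumptions.

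## 1. Introduction

Coupled differential problems, domain decompositions, and the reconstruction of signals from incomplete samples produce matrices made of a few large blocks of different sizes. Each block is typically cut out of a Toeplitz matrix or, for variable coefficients, out of a GLT matrix; see [7, 12] and the references there. The asymptotic distribution of the singular values and eigenvalues then guides the choice of preconditioners [5].

Furci, Adriani, and Serra-Capizzano [12] considered

$$A_n=[T_{n_i,n_j}(f_{ij})]_{i,j=1}^{\nu},\qquad T_{n_i,n_j}(f)=[\hat f(x-y)]_{1\le x\le n_i,\ 1\le y\le n_j},\tag{1.1}$$

with integrable matrix-valued $f_{ij}$ and $n=\sum n_i$. Their main theorem assumes that the ratios $n_i/n$ tend to positive rationals with common denominator $m$. It describes the singular values, and the eigenvalues in the Hermitian case, by an $m\times m$ block symbol with entries $f_{ij}$ or $0$. Irrational ratios were later covered in [3] and in the second part of [1], and a non-Hermitian class with equal block sizes in [4]. Multilevel and GLT blocks are the main open problem of [12], where a multilevel preprint is also announced. Restrictions of a GLT sequence to general domains are treated in [2, 6].

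As far as we know, these results on block structures have two limitations. All blocks are aligned, in the sense that $\hat f_{ij}(0)$ occupies the upper left corner of its block. This fails, for instance, when the end of one subdomain overlaps the beginning of another. Moreover, no error term is given.

Here we address both points. Theorem 3.8 allows a fixed number of multilevel GLT blocks, with arbitrary shifts and index sets that converge after rescaling. It characterizes the shifts for which a distribution exists for all choices of the blocks, and it computes that distribution. It also shows that the least order of a matrix symbol linear in the generating functions is the essential supremum of the orbit sizes of certain partial translations. The theorem of [12] and its irrational version are special cases. With shifts, the distribution may fail to exist, may require extra Fourier variables, or may be singular continuous for constant generating functions. For the matrices (1.1) themselves, Theorem 4.1 gives a remainder bound of optimal order for Lipschitz test functions. Theorem 4.2 gives a second term when the generating functions are smooth enough and distinct sizes drift apart.

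Several tools are borrowed. Computing traces by counting paths goes back to [14, 15], and approximating classes of sequences belong to GLT theory [7]. Describing a limit by an operator on a limiting group or graph is in the spirit of [9, 16], and orbits of partial isometries are studied in [13]. In Section 4 we use the dyadic argument behind Peller's trace class estimate for Hankel operators [17], together with Kac's counting argument [14]. For equal block sizes, two-term formulas are classical [19].

Section 2 fixes the setting and the tools. Section 3 proves the general distribution theorem, and Section 4 the remainder estimates. Section 5 contains exactly solvable examples, and Section 6 lists conclusions and open problems.

## 2. Problem setting and general tools

Let $\mathbf n=\mathbf n(n)\in\mathbb N^d$ have all components tending to infinity. Let $N$ be their product and $[\mathbf n]=\{x\in\mathbb Z^d:\mathbf 1\le x\le\mathbf n\}$. Division by $\mathbf n$ is componentwise. Tori carry the normalized Lebesgue measure, $|\Omega|$ is the measure of $\Omega$, $\|\cdot\|_1$ is the trace norm, and $\iota^2=-1$.

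We write $\{G_n^{(m)}\}_n\to\{G_n\}_n$ a.c.s. (approximating class of sequences) if there are $\epsilon_m\to0$ such that, for each $m$ and all large $n$, the difference $G_n-G_n^{(m)}$ is the sum of a matrix of rank at most $\epsilon_mN$ and a matrix of norm at most $\epsilon_m$.

A $d$-level $s$-block GLT sequence consists of matrices $G_n=[G_n(x,y)]_{x,y\in[\mathbf n]}$ with $s\times s$ entries. It has a measurable symbol $\kappa:[0,1]^d\times\mathbb T^d\to\mathbb C^{s\times s}$. We use only the following facts from [7].

* **G1.** If $f\in L^1$, then $T_{\mathbf n}(f)=[\hat f(x-y)]$ is GLT with symbol $f(\theta)$. If the functions $c_r$ are continuous and only finitely many are nonzero, then $[c_{x-y}(y/\mathbf n)]$ is GLT with symbol $\sum_rc_r(x)e^{\iota r\cdot\theta}$. We call the latter sequences and symbols *elementary*.
* **G2.** Every measurable $\kappa$ is the symbol of a GLT sequence, and is an a.e. limit of elementary symbols.
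* **G3.** If $\{G_n^{(m)}\}_n$ and $\{G_n\}_n$ are GLT with symbols $\kappa^{(m)}\to\kappa$ a.e., then $\{G_n^{(m)}\}_n\to\{G_n\}_n$ a.c.s.

**Definition 2.1.** A *layout* consists of a finite directed graph $(V,E)$, sets $\Lambda_v=\Lambda_v(n)\subset[\mathbf n]$ for $v\in V$, and vectors $a_e(n),b_e(n)\in\mathbb Z^d$ for $e\in E$. Loops and multiple edges are allowed. The edge $e$ goes from $e^-$ to $e^+$, and we require $\Lambda_{e^+}+a_e\subset[\mathbf n]$ and $\Lambda_{e^-}+b_e\subset[\mathbf n]$. The *shift* of $e$ is $k_e=b_e-a_e$. We always assume that:

1. $d$ and the graph are independent of $n$;
2. $b_e/\mathbf n\to\beta_e$ and $k_e/\mathbf n\to\gamma_e$, and the sets $\Omega_v(n)=(\Lambda_v-[0,1)^d)/\mathbf n$ satisfy $|\Omega_v(n)\triangle\Omega_v|\to0$ for measurable sets $\Omega_v\subset[0,1]^d$, not all null.

After removing null sets we may suppose $\Omega_{e^-}+\beta_e\subset[0,1]^d$.

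The *data* are $s$-block GLT sequences $\{G_n^e\}_n$ with symbols $\kappa_e$, one for each edge. We index matrices by the *sites* $(v,y)$, $y\in\Lambda_v$. Let $B_e$ vanish except for its block $(e^+,e^-)$, which is

$$[G_n^e(x+a_e,y+b_e)]_{x\in\Lambda_{e^+},\ y\in\Lambda_{e^-}}.$$

For Toeplitz data this block is $[\hat f_e(x-y-k_e)]$. We study

$$H_n=\sum_{e\in E}(B_e+B_e^*).\tag{2.1}$$

Every Hermitian matrix with blocks of this kind has the form (2.1): use one edge for each block below the diagonal, and a loop carrying half of each diagonal block.

**Definition 2.2.** Put $\mu_n(F)=N^{-1}\operatorname{tr}F(H_n)$. For a finite measure $\mu$, we write $\{H_n\}_n\sim_\lambda\mu$ if $\mu_n(F)\to\mu(F):=\int F\,d\mu$ for every bounded continuous $F$.

The masses $\mu_n(1)$ tend to $s\sum_v|\Omega_v|$. Dividing by this constant gives the usual normalization.

**Remark 2.3.** Singular values are included. Suppose that $V$ splits into row vertices and column vertices, not necessarily equally many, and that all edges go from columns to rows. Let $A_n$ be the corresponding rectangular part of $\sum_eB_e$. Then

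$$H_n=\begin{bmatrix}0&A_n\\A_n^*&0\end{bmatrix},\qquad \Sigma_F(A_n):=\sum_jF(\sigma_j(A_n))=\tfrac12\operatorname{tr}F(|H_n|)\quad\text{if }F(0)=0.\tag{2.2}$$

The spectrum of $H_n$ is symmetric, so the two distribution problems are equivalent. Generating functions of size $s\times t$ are made square by padding with zeros, which does not change $\Sigma_F$.

We need the following form of a standard approximation argument.

**Lemma 2.4.** *Let $H_n$ and $H_n^{(m)}$ be Hermitian of the same order $O(N)$. Suppose $\{H_n^{(m)}\}_n\to\{H_n\}_n$ a.c.s. and $\{H_n^{(m)}\}_n\sim_\lambda\mu^{(m)}$. Then $\mu^{(m)}$ converges weakly to a measure $\mu$, and $\{H_n\}_n\sim_\lambda\mu$.*

*Proof.* For large $n$, at most $\epsilon_mN$ eigenvalues of $H_n-H_n^{(m)}$ exceed $\epsilon_m$ in modulus. Hence both terms of the splitting can be taken Hermitian. For $F\in C^1$ with $F'$ compactly supported, interlacing and Weyl's inequality give

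$$\limsup_n|\mu_n(F)-\mu^{(m)}(F)|\le C\epsilon_m(\|F'\|_{L^1}+\|F'\|_\infty).$$

Thus $\mu_n(F)$ and $\mu^{(m)}(F)$ converge to the same limit. Cutoffs equal to $0$ on $[-R,R]$ and to $1$ outside $[-R-1,R+1]$ can be chosen with the right side independent of $R$. This proves tightness of $\{\mu_n\}$. The common vague limit therefore has the same mass as every $\mu^{(m)}$, and both convergences are weak. ∎

Submatrices, adjoints, and finite sums preserve a.c.s. convergence. By G3, a.e. convergence of all the symbols $\kappa_e$ thus gives a.c.s. convergence of the matrices (2.1).

## 3. Structured matrices with shifted multilevel GLT blocks

A single shift can be removed by renumbering an index set. What cannot be removed is the total shift around a cycle, so we begin with walks in the graph.

Let $\bar E$ consist of the edges $e$ and their formal reverses $\bar e$, with $\bar e^{\pm}=e^{\mp}$, $k_{\bar e}=-k_e$, and $\gamma_{\bar e}=-\gamma_e$. A *walk* is a word $w=(e_1,\dots,e_m)$ over $\bar E$, $m\ge1$, in which $e_l$ goes from $v_{l-1}$ to $v_l$. It is *closed* if $v_m=v_0$. Set $k_w=\sum_lk_{e_l}$, $\gamma_w=\sum_l\gamma_{e_l}$, and

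$$\Omega_w=\{x:\ x_l:=x+\gamma_{e_1}+\dots+\gamma_{e_l}\in\Omega_{v_l}\ \text{ for }0\le l\le m\}.$$

The relevant condition on the layout is the following.

**(R)** *For every closed walk $w$ with $|\Omega_w|>0$, either $k_w(n)$ is eventually constant or $|k_w(n)|\to\infty$.*

Consider elementary data $\kappa_e=\sum_rc_{e,r}(x)e^{\iota r\cdot\theta}$, and extend the $c_{e,r}$ to bounded uniformly continuous functions on $\mathbb R^d$. Put

$$u_{e,r}(y)=c_{e,r}(y+\beta_e),\qquad u_{\bar e,-r}(y)=c_{e,r}(y-\gamma_e+\beta_e)^*,$$

and, for $\mathbf r=(r_1,\dots,r_m)$,

$$J(w,\mathbf r)=\int_{\Omega_w}\operatorname{tr}\big[u_{e_m,r_m}(x_{m-1})\cdots u_{e_1,r_1}(x_0)\big]\,dx.$$

**Lemma 3.1.** *For elementary data, $\sup_n\|H_n\|<\infty$, and for each $m\ge1$*

$$N^{-1}\operatorname{tr}H_n^m=\sum_{\substack{w\text{ closed}\\ \text{of length }m}}\ \sum_{\mathbf r}\mathbf 1\big[k_w(n)+r_1+\dots+r_m=0\big]\,J(w,\mathbf r)+o(1).\tag{3.1}$$

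*Proof.* The matrix $H_n$ is a finite sum of weighted partial shifts, indexed by $e\in\bar E$ and $r$. The term $(e,r)$ sends the site $(e^-,y)$ to $(e^+,y+k_e+r)$ whenever both exist. Its weight is $u_{e,r}(y/\mathbf n)+o(1)$, uniformly in $y$. This gives the norm bound.

A product of $m$ terms has zero trace unless $w$ is a closed walk and $k_w+\sum r_l=0$. In that case put $\zeta_l=\sum_{j\le l}(k_{e_j}+r_j)$. Since $\zeta_l/\mathbf n\to\gamma_{e_1}+\dots+\gamma_{e_l}$, the trace divided by $N$ is

$$\int\prod_{l=0}^m\mathbf 1_{\Omega_{v_l}(n)}(x+\zeta_l/\mathbf n)\ \operatorname{tr}\big[u_{e_m,r_m}(x_{m-1})\cdots u_{e_1,r_1}(x_0)\big]\,dx+o(1).$$

By assumption 2 and the continuity of translations in $L^1$, the product of indicators tends to $\mathbf 1_{\Omega_w}$ in $L^1$. ∎

**Proposition 3.2.** *If (R) holds, then $\{H_n\}_n$ has a distribution for all GLT data. If (R) fails, it has no distribution for some Toeplitz data generated by scalar trigonometric polynomials.*

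*Proof.* Under (R), every indicator in (3.1) that multiplies a nonzero $J$ is eventually constant. For elementary data all moments converge and the spectra are uniformly bounded, so a distribution exists. G2 and Lemma 2.4 extend this to all data.

If (R) fails, there are a closed walk $w=(e_1,\dots,e_m)$ with $|\Omega_w|>0$ and a vector $z\in\mathbb Z^d$ such that each of $k_w(n)=z$ and $k_w(n)\ne z$ occurs infinitely often. Take $f_e=\sum_{r\in\{0,z,-z\}}c_{e,r}e^{\iota r\cdot\theta}$ with arbitrary complex constants, and set $c_{\bar e,-r}=\overline{c_{e,r}}$. The double sum in (3.1) is a polynomial of degree $m$ in these constants and their conjugates.

Suppose a distribution existed for all choices of the constants. Then these polynomials would converge pointwise, and hence coefficientwise. Consider the monomial $c_{e_1,-z}c_{e_2,0}\cdots c_{e_m,0}$. Every walk contributing to it is a rearrangement of $w$, so it has the same total shift, and its frequencies sum to $-z$. The coefficient is therefore $C\,\mathbf 1[k_w(n)=z]$, where $C\ge|\Omega_w|>0$ is independent of $n$. It does not converge, a contradiction. ∎

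We next identify the limit. Call a subsequence *stable* if, for every $z\in\mathbb Z^E$, the vector $\sum_ez_ek_e(n)$ is eventually constant or tends to infinity along it. By a diagonal argument, every subsequence contains a stable one. Condition (R) holds along every stable subsequence.

Fix a stable subsequence. Let $Z\subset\mathbb Z^E$ be the subgroup on which $\sum z_ek_e(n)$ is eventually constant, and let $h:Z\to\mathbb Z^d$ be the homomorphism giving that constant. The group $\Gamma=\mathbb Z^E/Z$ is torsion-free and finitely generated, hence free. So $Z$ is a direct summand, and we may fix an extension of $h$ to $\mathbb Z^E$.

Let $g_e\in\Gamma$ and $h_e\in\mathbb Z^d$ be the images of the basis vector $e$. Extend them to reversed edges and to walks as we did for $k_e$. There is a homomorphism $\gamma:\Gamma\to\mathbb R^d$ with $\gamma(g_e)=\gamma_e$, because $\sum z_e\gamma_e=0$ on $Z$. For fixed $w$ and $r$, and large $n$ in the subsequence,

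$$k_w(n)+r=0\iff g_w=0\ \text{ and }\ h_w+r=0.\tag{3.2}$$

Regard $e\in E$ as a walk of length one. Define

$$\omega_e(y,\theta)=e^{\iota h_e\cdot\theta}\kappa_e(y+\beta_e,\theta)\ \text{ for }y\in\Omega_e,\qquad \omega_e(y,\theta)=0\ \text{ otherwise}.$$

On $\ell^2(V\times\Gamma;\mathbb C^s)$, let $\mathcal B_e(x,\theta)$ send $(e^-,g)$ to $(e^+,g+g_e)$ with weight $\omega_e(x+\gamma(g),\theta)$. The *operator-valued symbol* is $\mathcal H=\sum_{e\in E}(\mathcal B_e+\mathcal B_e^*)$. It is a bounded operator for a.e. $(x,\theta)$ if the $\kappa_e$ are bounded, and also if they do not depend on $x$.

**Proposition 3.3.** *Along a stable subsequence, if $\mathcal H(x,\theta)$ is bounded for a.e. $(x,\theta)$, the distribution is*

$$\mu(F)=\sum_{v\in V}\int_{\Omega_v}\int_{\mathbb T^d}\operatorname{tr}\,[F(\mathcal H(x,\theta))]_{(v,0),(v,0)}\,d\theta\,dx.\tag{3.3}$$

*For arbitrary data it is the weak limit, as $K\to\infty$, of the measures (3.3) for the truncated symbols $\kappa_e\mathbf 1[\|\kappa_e\|\le K]$.*

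*Proof.* For elementary data $\mathcal H$ is uniformly bounded. For each $e\in\bar E$ it sends $(e^-,g)$ to $(e^+,g+g_e)$ with weight

$$\mathbf 1_{\Omega_e}(y)\sum_re^{\iota(h_e+r)\cdot\theta}u_{e,r}(y),\qquad y=x+\gamma(g).$$

Expand $\mathcal H^m$. Its diagonal entries come from the closed walks with $g_w=0$, and integration in $\theta$ imposes $h_w+\sum r_l=0$. By (3.2), the $m$th moment of (3.3) is the limit of (3.1). The masses agree too, which proves the elementary case.

Now choose elementary symbols $\kappa_e^{(m)}\to\kappa_e$ a.e. Since $\Gamma$ is countable, for a.e. $(x,\theta)$ all entries of $\mathcal H^{(m)}(x,\theta)$ converge to those of $\mathcal H(x,\theta)$. The nonzero entries of each column lie in a fixed finite set, so the operators converge on finitely supported vectors. If $\mathcal H(x,\theta)$ is bounded, these vectors form a common core.

Convergence of self-adjoint operators on a common core implies that $F(\mathcal H^{(m)})\to F(\mathcal H)$ strongly for bounded continuous $F$ [18, Theorems VIII.25 and VIII.20]. Dominated convergence and Lemma 2.4 give (3.3). The last assertion follows from G2 and Lemma 2.4, applied to the truncated symbols. ∎

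We now ask when $\mathcal H$ can be replaced by a matrix. Let $X=\bigsqcup_v\{v\}\times\Omega_v$. A walk $w$ is *available* at $\xi=(v,x)$ if $v=v_0$ and $x\in\Omega_w$. In that case we put $w\xi=(v_m,x+\gamma_w)$. The *orbit* $O(\xi)$ consists of $\xi$ and all such points $w\xi$. The orbits partition $X$. Set

$$\varrho=\operatorname*{ess\,sup}_{\xi\in X}\#O(\xi)\in\mathbb N\cup\{\infty\}.$$

The group $\gamma(\Gamma)$ is free, so there is an isomorphism $g\mapsto(\gamma(g),\pi(g))$ from $\Gamma$ onto $\gamma(\Gamma)\times\mathbb Z^q$, where $q$ is the rank of $\ker\gamma$. For a finite orbit $O$, let $\Psi_e$ be the matrix indexed by $O$ that sends $(e^-,y)$ to $(e^+,y+\gamma_e)$, for $y\in\Omega_e$, with weight $e^{\iota\pi(g_e)\cdot\phi}\omega_e(y,\theta)$. Put

$$\Phi_O(\theta,\phi)=\sum_{e\in E}(\Psi_e+\Psi_e^*),\qquad\phi\in\mathbb T^q.$$

Order $V$, order $X$ lexicographically, and let $D$ be the set of least points of the finite orbits.

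**Proposition 3.4.** *If $O(\xi)$ is finite for a.e. $\xi$, then for all GLT data the distribution along a stable subsequence is*

$$\mu(F)=\int_D\int_{\mathbb T^d}\int_{\mathbb T^q}\operatorname{tr}F(\Phi_{O(\xi)}(\theta,\phi))\,d\phi\,d\theta\,d\xi.\tag{3.4}$$

*Proof.* Suppose first that the symbols are bounded. Fix $\xi=(v,x)$, and relabel $(v',g)$ as $((v',x+\gamma(g)),\pi(g))$. The subspace indexed by $O(\xi)\times\mathbb Z^q$ reduces $\mathcal H(x,\theta)$. On it, $\mathcal H(x,\theta)$ is the block Laurent operator generated by $\Phi_{O(\xi)}(\theta,\cdot)$. The integrand in (3.3) is therefore $\int\operatorname{tr}[F(\Phi_{O(\xi)})]_{\xi,\xi}\,d\phi$.

For $v,v'\in V$ and $\tau\in\gamma(\Gamma)$, consider the points $(v,x)\in D$ whose orbit contains $(v',x+\tau)$. This set is measurable, as is $D$, being obtained from the sets $\Omega_v$ and $\Omega_w$ by countably many set operations. The images of these sets under $(v,x)\mapsto(v',x+\tau)$ partition $X$ up to a null set. Hence, for bounded measurable $\psi$,

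$$\int_X\psi=\int_D\sum_{\eta\in O(\xi)}\psi(\eta)\,d\xi,$$

which gives (3.4). For unbounded symbols, truncate and use dominated convergence, noting that $\int_D\#O(\xi)\,d\xi=|X|<\infty$. ∎

Every probability measure on $\mathbb R$ is the distribution of its quantile function. A converse is therefore meaningful only if we specify how the symbol depends on the data. We require the linear dependence found in [12], and only for constant generating functions.

**Definition 3.5.** A layout has a *linear symbol of order $p\ge1$* if there are a finite measure space $W$ and measurable maps $Y_e:W\to\mathbb C^{p\times p}$ with the following property. For every $s$, all constant generating functions $f_e\equiv C_e\in\mathbb C^{s\times s}$, and every bounded continuous $F$ with $F(0)=0$,

$$\lim_n\mu_n(F)=\int_W\operatorname{tr}F\Big(\sum_{e\in E}(Y_e\otimes C_e+Y_e^*\otimes C_e^*)\Big).\tag{3.5}$$

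**Lemma 3.6.** *Distinct points of one orbit have different sets of available walks.*

*Proof.* Let $\eta=w\xi\ne\xi$. If $w$ is not closed, it is available at $\xi$ and not at $\eta$. If $w$ is closed, then $\gamma_w\ne0$. Since the sets $\Omega_v$ are bounded, there is a largest $j\ge1$ such that the repeated walk $w^j$ is available at $\xi$. Then $w^j$ is not available at $\eta$. ∎

**Proposition 3.7.** *If (R) holds and there is a linear symbol of order $p$, then $\varrho\le p$.*

*Proof.* We first show that polynomial identities pass from the lattice shifts to the $Y_e$. For $e\in\bar E$, let $S_e$ be the $0$–$1$ matrix sending $(e^-,y)$ to $(e^+,y+k_e)$ whenever both sites exist. Then $S_{\bar e}=S_e^*$. Put $C_{\bar e}=C_e^*$ and $Y_{\bar e}=Y_e^*$. For constant generating functions, $H_n=\sum_{e\in\bar E}S_e\otimes C_e$.

The spectrum of $H_n$ lies in $[-c,c]$, where $c=\sum_{e\in\bar E}\|C_e\|$. Testing (3.5) with an $F\ge0$ that vanishes exactly on this interval shows that the symbol has norm at most $c$ a.e. Taking $s=1$, one $C_e$ equal to $1$ or $\iota$, and the others zero shows that each $Y_e$ is essentially bounded. Hence (3.5) also holds for $F(\lambda)=\lambda^m$, $m\ge1$.

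For any word $w=(e_1,\dots,e_m)$ over $\bar E$, write $S_w=S_{e_m}\cdots S_{e_1}$, and define $Y_w$ and $C_w$ in the same way. By (R) and the proof of Lemma 3.1,

$$\delta(w)=\lim_nN^{-1}\operatorname{tr}S_w-\int_W\operatorname{tr}Y_w$$

exists. It is invariant under cyclic rotations of $w$. Equation (3.5) gives $\sum_w\delta(w)\operatorname{tr}C_w=0$, where the sum runs over the words of length $m$.

This is a polynomial identity in the entries of the $C_e$ and their conjugates. It therefore remains true when the matrices $C_e$, $e\in\bar E$, are chosen independently. Given $w$, take $s=m$ and

$$C_e=\sum_{l:\ e_l=e}\mathbf e_{l+1}\mathbf e_l^T,$$

where $\mathbf e_l$ are the coordinate vectors, indexed modulo $m$. Then $\operatorname{tr}C_{w'}$ counts the rotations that take $w$ to $w'$, so $m\delta(w)=0$. Consequently, for every noncommutative polynomial $P$ without constant term, expanding $P^*P$ gives the following identity for Frobenius norms:

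$$\lim_nN^{-1}\|P(S)\|_F^2=\int_W\|P(Y)\|_F^2.\tag{3.6}$$

Suppose now that $\varrho>p$. Let $\xi$ have at least $p+1$ points in its orbit. Choose walks $w_0,\dots,w_p$ available at $\xi$ such that the points $w_l\xi$ are distinct; $\xi$ itself is reached by going and returning. By Lemma 3.6, there is a finite set $\mathcal U$ of walks, containing the reverses of the $w_l$, for which the nonempty sets

$$\mathcal U_l=\{u\in\mathcal U:\ u\text{ is available at }w_l\xi\}$$

are distinct. There are only countably many choices of $(w_l,\mathcal U,\mathcal U_l)_l$. Fix one for which the set $X_0$ of points $\xi$ realizing it has positive measure.

Regard words as monomials, and define the polynomials without constant term

$$Q_l=\prod_{u\in\mathcal U_l}u^*u\prod_{u\in\mathcal U\setminus\mathcal U_l}(1-u^*u),\qquad P=\prod_{l=0}^pw_l^*Q_lw_l.$$

The matrix $S_u^*S_u$ is the diagonal projection onto the sites from which $u$ can be followed. So the $Q_l(S)$ are mutually orthogonal projections. By (3.6), applied to $Q_l^*-Q_l$, $Q_l^2-Q_l$, and $Q_lQ_{l'}$ with $l\ne l'$, the same holds for the $Q_l(Y)$ a.e.

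The matrix $P(S)$ is also a diagonal projection. Its diagonal is a polynomial in finitely many translated indicators of the sets $\Lambda_v$. As in Lemma 3.1, $N^{-1}\|P(S)\|_F^2\to|X_0|>0$. By (3.6), $P(Y)\ne0$ on a set of positive measure. At a.e. point of that set, $Q_0(Y),\dots,Q_p(Y)$ are $p+1$ nonzero mutually orthogonal projections in $\mathbb C^p$, which is impossible. ∎

We can now state the main result.

**Theorem 3.8.** *Consider a layout satisfying assumptions 1 and 2.*

*(a) The sequence $\{H_n\}_n$ has an eigenvalue distribution for all GLT data if and only if (R) holds. The same equivalence holds if only Toeplitz data generated by scalar trigonometric polynomials are considered.*

*(b) For given data, the weak limit points of $\{\mu_n\}$ are exactly the measures of Proposition 3.3 associated with the stable subsequences. Under (R) they coincide, and their common value is the distribution. It equals (3.3) for bounded symbols and for integrable Toeplitz data. It equals (3.4) for all GLT data if a.e. orbit is finite.*

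*(c) Under (R), a linear symbol of order $p$ exists if and only if $p\ge\varrho$.*

*In the setting of Remark 2.3, these statements describe the singular values of $A_n$ through (2.2), with no symmetry assumption.*

*Proof.* Part (a) is Proposition 3.2. Part (b) follows from (a) and Propositions 3.3 and 3.4, since every subsequence contains a stable one. Necessity in (c) is Proposition 3.7.

For sufficiency, use (3.4) with $W=D\times\mathbb T^d\times\mathbb T^q$. List each orbit in increasing order, and let $Y_e$ be the matrix $\Psi_e$ for $s=1$ and $f_e=1$, padded with zeros to order $p$. For any Toeplitz data, the padded matrix $\Phi_O$ is then $\sum_e(Y_e\otimes f_e(\theta)+Y_e^*\otimes f_e(\theta)^*)$. ∎

**Corollary 3.9.** *Under assumptions 1 and 2, let the block $(i,j)$ of $A_n$ be $[G_n^{ij}(x,y)]_{x\in\Lambda_i,y\in\Lambda_j}$, where $i$ is a row vertex, $j$ is a column vertex, and $\{G_n^{ij}\}_n$ is GLT with symbol $\kappa_{ij}$. Put*

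$$\mathcal K(x,\theta)=[\kappa_{ij}(x,\theta)]_{i:\,x\in\Omega_i,\ \ j:\,x\in\Omega_j}.$$

*Then, for bounded continuous $F$ with $F(0)=0$,*

$$N^{-1}\Sigma_F(A_n)\to\int_{[0,1]^d}\int_{\mathbb T^d}\Sigma_F(\mathcal K(x,\theta))\,d\theta\,dx,$$

*where an empty matrix contributes zero. If the row and column sets coincide and $G_n^{ji}=(G_n^{ij})^*$, the same formula holds for the eigenvalues.*

*Proof.* All shifts vanish, so the whole sequence is stable with $\Gamma=0$ and $h=0$. The orbits are finite and lie in the fibres $\{(v,x):x\in\Omega_v\}$. Summing (3.4) over the orbits in each fibre gives the result. ∎

**Remark 3.10.** For (1.1) we have $\Omega_i=(0,c_i]$, where $c_i=\lim n_i/n$ may be rational, irrational, or zero. If all $c_i$ have denominator $m$, then $\mathcal K(\cdot,\theta)$ is constant on each interval $((l-1)/m,l/m]$. The direct sum of its values is, up to permutations, the symbol in the main theorem of [12]. For the Hermitian layout with all $c_i>0$, the least order of a linear symbol is $\varrho=\nu$, whatever the denominators.

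With shifts, rationality has a different role. If all $\gamma_e$ belong to $m^{-1}\mathbb Z^d$, then $\varrho\le\#V\,(m+1)^d$, so under (R) a matrix symbol exists. Section 5 shows that this can fail for irrational shifts.

## 4. Remainders for structured matrices with unilevel Toeplitz blocks

We return to unshifted unilevel blocks, allowing different row and column partitions. Let

$$A=[T_{m_i,n_j}(f_{ij})]_{i\le\nu,\ j\le\nu'},\qquad\mathbf f=[f_{ij}]\in L^1.$$

Let $t_1<\dots<t_L=M$ be the distinct values among the sizes $m_i,n_j$, so that $L\le\nu+\nu'$. Put $t_0=0$ and

$$d_\ell=t_\ell-t_{\ell-1},\qquad \mathbf f_\ell=[f_{ij}]_{m_i\ge t_\ell,\ n_j\ge t_\ell}.$$

For $F(0)=0$, the remainder is

$$R(F)=\Sigma_F(A)-\sum_{\ell=1}^Ld_\ell\int_{\mathbb T}\Sigma_F(\mathbf f_\ell(\theta))\,d\theta.$$

In the *Hermitian version* we assume $\nu=\nu'$, $m_i=n_i$, and $\mathbf f=\mathbf f^*$. There $\Sigma_F$ sums over the eigenvalues, and $F(0)$ is arbitrary.

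Set $\|g\|_{L^1}=\int\|g(\theta)\|_1\,d\theta$. Let $\varepsilon_k$ be the distance in this norm from $\mathbf f$ to the trigonometric polynomials of degree at most $k$.

**Theorem 4.1.** *In both versions, for all block sizes, all $\mathbf f\in L^1$, and all Lipschitz $F$,*

$$|R(F)|\le32\,L\,\operatorname{Lip}(F)\sum_{k=0}^{\lfloor M/L\rfloor}\varepsilon_k.\tag{4.1}$$

*Proof.* Let $\phi$ be uniformly distributed on $[0,2\pi)$. Define the twisted circulant

$$C_m^\phi(g)=\frac1m\sum_{j=0}^{m-1}[e^{-\iota(x-y)\theta_j}]_{x,y=1}^m\otimes g(\theta_j),\qquad\theta_j=\frac{\phi+2\pi j}{m}.$$

A unitary change of basis in the first factor turns it into $\bigoplus_jg(\theta_j)$. Averaging in $\phi$ gives

$$\mathbb E\,C_m^\phi(g)=T_m(g),\qquad\mathbb E\,\Sigma_F(C_m^\phi(g))=m\int\Sigma_F(g),\qquad\|T_m(g)\|_1\le\mathbb E\|C_m^\phi(g)\|_1=m\|g\|_{L^1}.\tag{4.2}$$

Consider the linear map $\Delta(g)=T_M(g)-\bigoplus_\ell C_{d_\ell}^\phi(g)$. In both terms of $\Delta(\mathbf f)$, delete the rows $(x,i)$ with $x>m_i$ and the columns $(y,j)$ with $y>n_j$. What remains is $A$, up to permutations, and $\bigoplus_\ell C_{d_\ell}^\phi(\mathbf f_\ell)$.

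Deleting rows and columns does not increase the trace norm. By the Lidskii–Mirsky inequalities [10], the $\ell^1$ distance between the ordered singular values of two matrices, or the ordered eigenvalues of two Hermitian matrices, is at most the trace norm of their difference. With (4.2) we obtain

$$|R(F)|\le\operatorname{Lip}(F)\,\mathbb E\|\Delta(\mathbf f)\|_1.\tag{4.3}$$

For every $g$, (4.2) gives $\mathbb E\|\Delta(g)\|_1\le2M\|g\|_{L^1}$. For a trigonometric polynomial $g$ of degree at most $k$, we claim that

$$\mathbb E\|\Delta(g)\|_1\le4Lk\|g\|_{L^1}.\tag{4.4}$$

This is clear for $k=0$, so let $k\ge1$. Call a contiguous submatrix of $[\hat g(x-y)]_{x,y\in\mathbb Z}$ with at most $k$ rows and columns a *corner*. A corner is a submatrix of some $T_k(e^{\iota r\theta}g)$, so its trace norm is at most $k\|g\|_{L^1}$.

We pass from $T_M(g)$ to $\bigoplus_\ell T_{d_\ell}(g)$ by $L-1$ successive cuts, each of which removes two corners. If $d_\ell\ge k$, then

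$$C_{d_\ell}^\phi(g)-T_{d_\ell}(g)=\big[e^{\iota\phi}\hat g(x-y+d_\ell)+e^{-\iota\phi}\hat g(x-y-d_\ell)\big]_{x,y},$$

which consists of two corners with unimodular factors. If $d_\ell<k$, the mean trace norm of this difference is at most $2d_\ell\|g\|_{L^1}\le2k\|g\|_{L^1}$. Adding the contributions proves (4.4).

Let $g_k$ be a best approximant of $\mathbf f$ of degree at most $k$, and choose $J\ge0$ with $2^J\le M/L<2^{J+1}$. Apply the two bounds to the decomposition

$$\mathbf f=g_0+(g_1-g_0)+\sum_{j=1}^J(g_{2^j}-g_{2^{j-1}})+(\mathbf f-g_{2^J}).$$

Since $\varepsilon_k$ is nonincreasing,

$$\begin{aligned}\mathbb E\|\Delta(\mathbf f)\|_1&\le8L\varepsilon_0+8L\sum_{j=1}^J2^j\varepsilon_{2^{j-1}}+2M\varepsilon_{2^J}\\&\le8L\varepsilon_0+16L\sum_{j=0}^J2^j\varepsilon_{2^j}\le32L\sum_{k=0}^{2^J}\varepsilon_k.\end{aligned}$$

Together with (4.3), this proves (4.1). ∎

For fixed $\mathbf f$ we have $\varepsilon_k\to0$, so $R(F)=o(M)$ uniformly in the sizes, even when their ratios do not converge. If $\varepsilon_k=O(k^{-\alpha})$, the remainder is $O(M^{1-\alpha})$ for $0<\alpha<1$, $O(\log M)$ for $\alpha=1$, and $O(1)$ for $\alpha>1$. When $\varepsilon_k$ is summable, more can be said.

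**Theorem 4.2.** *Let $\sum_k\varepsilon_k<\infty$. Let the sizes vary so that their relative order, including ties, is fixed and every $d_\ell\to\infty$. Let $F\in C^1$, with $F(0)=F'(0)=0$ in the singular value version. Then $R(F)$ has a finite limit, which depends only on $\mathbf f$, $F$, and the order of the sizes. In the Hermitian version, for $F(\lambda)=\lambda^m$, the limit is*

$$\sum_{i_1,\dots,i_m}\ \sum_{r_1+\dots+r_m=0}\Big(\min_l\zeta_l-\max_{l\in I}\zeta_l\Big)\operatorname{tr}\big[\hat f_{i_mi_{m-1}}(r_m)\cdots\hat f_{i_1i_0}(r_1)\big],\tag{4.5}$$

*where $i_0=i_m$, $\zeta_l=r_1+\dots+r_l$, and $I$ is the set of $l\in\{1,\dots,m\}$ at which $n_{i_l}$ is least.*

*Proof.* By (2.2), with the $C^1$ test function $\frac12F(|\lambda|)$, it suffices to treat the Hermitian version. For $r\ne0$ we have $\|\hat{\mathbf f}(r)\|_1\le\varepsilon_{|r|-1}$. Since $\varepsilon_k$ is nonincreasing and summable,

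$$K=\sum_r\|\hat{\mathbf f}(r)\|_1<\infty,\qquad K'=\sup_r|r|\,\|\hat{\mathbf f}(r)\|_1<\infty.$$

In $\operatorname{tr}A^m$, each trace in (4.5) occurs with multiplicity

$$\#\{y\in\mathbb Z:1\le y+\zeta_l\le n_{i_l}\text{ for all }l\}=\Big(\min_l(n_{i_l}-\zeta_l)+\min_l\zeta_l\Big)_+.$$

In $\sum_\ell d_\ell\int\operatorname{tr}\mathbf f_\ell^m$ it occurs with multiplicity $\min_ln_{i_l}$. The difference has modulus at most $2\sum_l|r_l|$, and for fixed indices it eventually equals the factor in parentheses in (4.5). For each $l$,

$$\sum_{r_1+\dots+r_m=0}|r_l|\prod_j\|\hat{\mathbf f}(r_j)\|_1\le K'K^{m-1}.$$

Dominated convergence gives (4.5). Moreover, $R(1)=0$.

All the spectra involved lie in $[-K,K]$. By (4.1), the functionals $R$ are uniformly bounded on $C^1[-K,K]$. They converge on the polynomials, which are dense, so they converge on the whole space, and (4.5) determines the limit. ∎

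## 5. Examples

The first two groups have the form (1.1), except that some blocks carry $\hat f(0)$ in the lower right corner. For the block $(i,j)$ this means the shift $n_i-n_j$. The third group concerns the sharpness of Theorem 4.1.

**Group 1. The $2\times2$ case with almost equal sizes.** Let $n_1=\eta$ and $n_2=\eta+\delta$, with $0\le\delta=o(\eta)$. Align only the block $(1,2)$ at the lower right corner. By (3.4), the singular value symbol is

$$\begin{bmatrix}f_{11}(\theta)&e^{-\iota\delta\theta}f_{12}(\theta)\\f_{21}(\theta)&f_{22}(\theta)\end{bmatrix}\ \text{ if $\delta$ is constant},\qquad\begin{bmatrix}f_{11}(\theta)&e^{\iota\phi}f_{12}(\theta)\\f_{21}(\theta)&f_{22}(\theta)\end{bmatrix}\ \text{ if }\delta\to\infty.$$

In the second case $\Gamma=\ker\gamma=\mathbb Z$, so a new Fourier variable appears although the blocks are unilevel.

If all $f_{ij}=1$, the limit is concentrated on $\{0,2\}$ for $\delta=0$. For $\delta=1$ it is the distribution of $(2\pm2|\cos(\theta/2)|)^{1/2}$. If $\delta$ alternates between $0$ and $1$, no distribution exists. In all these cases both size ratios tend to $1/2$.

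**Group 2. A $5\times5$ case with a singular continuous distribution.** Take the sizes $(p,p,r,p-r,r)$, where $n=3p+r$ and $p/n\to c\in(1/4,1/3)$, with $c$ irrational. Take the constant generating functions

$$[f_{ij}]=\begin{bmatrix}b&1&0&1&1\\1&0&1&1&0\\0&1&0&0&1\\1&1&0&0&0\\1&0&1&0&0\end{bmatrix},\qquad b>0.$$

With the alignment of (1.1), Corollary 3.9 gives a distribution with finitely many atoms.

Now align the blocks $(4,2)$ and $(1,5)$, and their transposes, at the lower right corner. The edges $2\to4$ and $5\to1$ have shifts $-r$ and $p-r$. The edges $1\to2$, $2\to3$, $3\to5$, and $4\to1$ have shift zero. If the sites are numbered consecutively, these six edges together act as $y\mapsto y+p\pmod n$.

The two nonzero limit shifts, $3c-1$ and $4c-1$, are rationally independent. So the whole sequence is stable, we may take $h=0$, and $\gamma$ is injective. The space $X$ is identified with $\mathbb R/\mathbb Z$, and the orbits are those of the rotation by $c$. Thus $\varrho=\infty$, and no linear symbol of any order exists.

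Formula (3.3) is in this case the density of states of the Sturmian operators

$$(\mathcal J_xu)_j=u_{j+1}+u_{j-1}+b\,\mathbf 1_{(0,c]}(x+jc\bmod1)\,u_j.$$

For irrational $c$ and $b>0$, their common spectrum is a Cantor set of Lebesgue measure zero [8]. Their density of states has no atoms [11]. Moving two blocks and their transposes therefore changes a finitely supported distribution into a singular continuous one.

**Group 3. Sharpness of the remainder.** We use one nonzero block $T_M(f)$, of maximal size, and set the others to zero. The examples then apply to any fixed number of blocks.

Given a nonincreasing sequence $\eta_k\ge0$, put $\delta_k=\eta_{k-1}-\eta_k$ for $1\le k<M$, and $\delta_M=\eta_{M-1}$. For $f=\operatorname{diag}(\delta_ke^{\iota k\theta})_{k=1}^M$ we have $\varepsilon_k\le\eta_k$. With $F(\sigma)=\sigma$,

$$|R(F)|=\sum_{k=1}^Mk\delta_k=\sum_{k=0}^{M-1}\eta_k.$$

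So, for a fixed number of blocks and matrix-valued generating functions of unrestricted order, (4.1) is optimal up to a constant for every approximation rate.

The orders $M^{1-\alpha}$ and $\log M$ are also attained by fixed scalar functions, in the supremum over $\operatorname{Lip}(F)\le1$. For $f=|\theta|^{\alpha-1}$ on $[-\pi,\pi]$, with $0<\alpha<1$, Jackson's theorem in $L^1$ gives $\varepsilon_k=O(k^{-\alpha})$. Summing Fourier coefficients gives $\|T_M(f)\|\le CM^{1-\alpha}$. For $F(\sigma)=(\sigma-CM^{1-\alpha})_+$ we obtain

$$|R(F)|=M\int F(f)\asymp M^{1-\alpha}.$$

For $f=\mathbf 1_{[0,\pi]}$ we have $\varepsilon_k=O(1/k)$. With $F(\sigma)=\sigma(1-\sigma)$ on $[0,1]$, extended by zero, Parseval's identity gives

$$R(F)=\sum_r\min(|r|,M)\,|\hat f(r)|^2\asymp\log M.$$

## 6. Conclusions

For a fixed number of shifted multilevel GLT blocks with convergent rescaled index sets and shifts, the singular value and Hermitian eigenvalue distributions exist for all data exactly when (R) holds. Under (R), they admit a linear matrix symbol exactly when the orbit sizes are essentially bounded. For unshifted unilevel Toeplitz blocks, we have also obtained a remainder of optimal order and, under the assumptions of Theorem 4.2, a second term.

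Two questions are not addressed here.

* Rates of convergence for shifted blocks remain open. When the orbits are infinite, we expect them to depend on the Diophantine properties of the shifts.
* The eigenvalues of general non-Hermitian block structures are not determined by our results. A particular class is treated in [4].
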